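# No Information Is Enough: A Balanced Clustering Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced $k$-means is commonly solved by choosing $k$ centers from the data and assigning the points to them by a minimum-cost flow. In this paper, we ask what happens if the centers are chosen without looking at the data. For clusters of equal size, we show that one flow to $k$ evenly spaced points on a random line is an $O(k^3/\delta^2)$-approximation with probability $1-\delta$, on every dataset and in every dimension. The guarantee is optimal: no distribution of distinct centers achieves $o(k^3)/\delta^2$ for all $\delta$, even on planar data. For balanced $k$-median, the optimal expected ratio is $\Theta(k)$. In contrast, $k$-means++ centers, and even optimal $k$-means centers, have unbounded ratio on six points. An extension shows that adding enough Gaussian noise to any centers restores a ratio polynomial in $k$.

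## I. Introduction

The $k$-means problem asks for a partition of $n$ points into $k$ clusters that minimizes the sum of squared distances to the cluster centroids. Most algorithms for it first select centers and then assign points to them. Lloyd [13] alternates the two steps. Arthur and Vassilvitskii [1] show that the $k$-means++ selection is $O(\log k)$-competitive in expectation. Inaba, Katoh and Imai [9] take the centers from the clusterings of a small random sample. Some knowledge of the data is indispensable here, since a dataset of tiny diameter will usually fall into a single Voronoi cell of centers chosen in advance.

Many applications require clusters of equal size. The nearest-center assignment is then replaced by a minimum-cost flow [5] or a matching [15]. Xu, Chau, Wu, Zhang, Zissimopoulos and Zou [18] embed this flow in the sampling method, and argue that a small part of a dataset carries enough information to cluster it. Their algorithm uses the sample only to propose centers. These are discarded after the flow, and the partition is evaluated at its own centroids. This suggests a question: *how good is the partition if the sample is empty?*

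Constant ratios for size-constrained clustering are available to slower algorithms that search the data for centers, see for example [7]. Less is known about a single flow. Luo and Mixon [14] prove that it recovers well-separated planted clusters from suitable initial centers, and they leave the analysis of $k$-means++ initialization open. Mérigot, Santambrogio and Sarrazin [16] show that one flow to well-spread centers quantizes any density on a compact convex domain with mean squared error $O(k^{-1/d})$. Their centers need not depend on the data, but the bound is absolute and gives no ratio to the optimum.

The closest multiplicative result concerns unconstrained $k$-means. Charikar et al. [6] project the data onto a random line, run $k$-means++ there, and obtain a ratio of $\widetilde O(k^4)$. Sorting along a random line is also a known substitute for optimal transport [12]. We borrow from [6] the idea of controlling the projection through pairs of optimal centroids. Their transfer lemma charges every pair the worst distortion, which costs $k^4$. We charge each pair separately.

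**Our contributions.** We prove that one flow to centers on a random line has ratio at most $256k^3/\delta^2$ with probability $1-\delta$. It takes $O(nd+n\log k)$ time. To our knowledge, this is the first multiplicative guarantee for data-independent centers. We prove a matching lower bound, for small $\delta$, against every distribution of distinct centers. We also obtain the tight expected ratio $\Theta(k)$ for balanced $k$-median. Finally, we show that $k$-means++ centers can be arbitrarily worse than uninformed ones, and that noise repairs them.

The Warm-up section collects the preliminaries. The Random Line section gives the algorithm and its analysis, and the Lower Bounds section shows its optimality. Noisy centers are treated in the Extension section. We end with a discussion of what remains open.

## II. Warm-up

### A. Balanced $k$-Clustering

A dataset $X$ is a multiset of $n=ks$ points in $\mathbb R^d$, where $k,s\ge2$. A *balanced assignment* is a map $\sigma:X\to[k]$ whose clusters $X_j=\sigma^{-1}(j)$ all have size $s$. This is the model of [18] with size bounds $l=u=s$. Its $k$-means and $k$-median costs are
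$$\mathrm{cost}(\sigma)=\sum_{j}\min_{v}\sum_{x\in X_j}\|x-v\|^2,\qquad \mathrm{cost}_1(\sigma)=\sum_{j}\min_{v}\sum_{x\in X_j}\|x-v\|.$$
The Centroid Lemma says that the first minimum is attained at the centroid of $X_j$. The optimal costs over balanced assignments are $\mathrm{OPT}$ and $\mathrm{OPT}_1$. Unless stated otherwise, *ratio* means $\mathrm{cost}(\sigma)/\mathrm{OPT}$.

### B. Minimum-Cost Flow and Cycles

Given centers $C=(c_1,\dots,c_k)$, the MCF subroutine returns a balanced assignment minimizing $\sum_x\|x-c_{\sigma(x)}\|^2$. All our results hold however ties are broken. Each center is used $s$ times, so MCF equivalently maximizes
$$\sum_{x\in X}\langle x,c_{\sigma(x)}\rangle. \tag{1}$$
Two standard facts follow (see [2]), the second by exchanging two points.

**Fact 1.** Translating $C$, or scaling it by a positive number, does not change the maximizers.

**Fact 2.** Suppose some of the centers are distinct points of a line with direction $v$. Then their clusters are consecutive blocks of the points assigned to them, sorted by $\langle v,\cdot\rangle$.

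Fix an optimal assignment $\iota$ with clusters $X_i^*$ and centroids $\mu_i$, and put $z_x=x-\mu_{\iota(x)}$. Use $\mu_j$ as a center for $X_j$. However the optimal clusters are labeled, the triangle inequality gives
$$\sqrt{\mathrm{cost}(\sigma)}\le\sqrt{\mathrm{OPT}}+\Big(\sum_x\|\mu_{\iota(x)}-\mu_{\sigma(x)}\|^2\Big)^{1/2}. \tag{2}$$

Draw an arc from $\iota(x)$ to $\sigma(x)$ for each $x$. In-degrees equal out-degrees, so the arcs split into simple directed cycles, loops included. Thus $X$ splits into *cycles*. Each consists of a set $I\subseteq[k]$, a permutation $\psi$ of $I$, and points $x_i\in X_i^*$ with $\sigma(x_i)=\psi(i)$ for $i\in I$.

## III. Random Line

We begin with two lemmas. The first is a geometric relative of the Diaconis–Graham inequality [8]; other weighted versions appear in [11]. An *inversion* of $\psi$ is a pair $i<j$ with $\psi(i)>\psi(j)$.

**Lemma 1.** *For $p\in\{1,2\}$, any points $\mu_i$, and any permutation $\psi$ of $I\subseteq[k]$,*
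$$\sum_{i\in I}\|\mu_i-\mu_{\psi(i)}\|^p\le2^{p+1}\sum_{\text{inversions }\{i,j\}}\|\mu_i-\mu_j\|^p.$$

*Proof.* We may assume $I=\{1,\dots,r\}$. Suppose $j=\psi(i)>i$. If $\psi(j)<j$, then $\{i,j\}$ is an inversion. Otherwise at most $j-2$ indices in $\{1,\dots,j\}$ are mapped below $j$. Since $j-1$ indices are mapped below $j$ in total, some $h>j$ has $\psi(h)<j$. Then $\{i,h\}$ and $\{j,h\}$ are inversions. The case $\psi(i)<i$ is symmetric.

Hence $i$ and $\psi(i)$ are joined by a path of at most two inversions, each containing $i$ or $\psi(i)$. The $i$-th term on the left is at most $2^{p-1}$ times the sum along this path. An inversion $\{a,b\}$ is used only for $i\in\{a,b,\psi^{-1}(a),\psi^{-1}(b)\}$, so at most four times. ∎

The second lemma sums heavy-tailed variables without assuming independence.

**Lemma 2.** *If $Y_1,\dots,Y_N\ge0$ satisfy $\Pr[Y_i>t]\le a_i/t$ for all $t>0$, then*
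$$\Pr\Big[\sum_iY_i^2>t^2\Big]\le\frac2t\sum_ia_i.$$

*Proof.* The event implies $\sum_i\min(1,Y_i^2/t^2)\ge1$. The $i$-th term has expectation $\int_0^1\Pr[Y_i>t\sqrt y]\,dy\le2a_i/t$. Apply Markov's inequality. ∎

Consider the following algorithm.

> **Algorithm 1: Random Line for balanced $k$-clustering**
>
> **Input:** Dataset $X$, integer $k$. **Output:** Balanced $k$-clustering of $X$.
>
> 1. Draw $g\sim N(0,I_d)$ and set $c_j=jg$ for $j\in[k]$.
> 2. Return the assignment $\sigma$ of the MCF subroutine.

By Fact 2, line 2 orders $X$ by $\langle g,x\rangle$ and cuts it into $k$ equal blocks. Recursive selection does this in $O(nd+n\log k)$ time.

Label the optimal clusters so that $\langle g,\mu_1\rangle\le\dots\le\langle g,\mu_k\rangle$. Almost surely, distinct centroids have distinct projections. For $\mu_i\ne\mu_j$, say that $x\in X_i^*$ *reaches* $j$ if
$$\frac{\langle g,z_x\rangle}{\langle g,\mu_j-\mu_i\rangle}\ge\frac12.$$
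Let $n_{ij}$ be the number of such points, and put $n_{ij}=0$ if $\mu_i=\mu_j$.

**Lemma 3.** *For $p\in\{1,2\}$, the output of Algorithm 1 satisfies*
$$\sum_x\|\mu_{\iota(x)}-\mu_{\sigma(x)}\|^p\le2^{p+1}\sum_{i\ne j}n_{ij}\|\mu_i-\mu_j\|^p.$$

*Proof.* Let $i<j$ be an inversion of some cycle, with $\mu_i\neq\mu_j$. Then $x_i$ lies in a later block than $x_j$, so
$$\langle g,z_{x_i}\rangle-\langle g,z_{x_j}\rangle\ge\langle g,\mu_j-\mu_i\rangle>0.$$
Thus $x_i$ reaches $j$, or $x_j$ reaches $i$. Different cycles share no points, so $\{i,j\}$ is an inversion in at most $n_{ij}+n_{ji}$ of them. Sum Lemma 1 over the cycles. ∎

The right-hand side does not depend on the labeling, so we may estimate it with labels fixed in advance. Combining the lemmas gives the main guarantee.

**Theorem 1.** *For every dataset and every $\delta\in(0,1)$, Algorithm 1 satisfies*
$$\mathrm{cost}(\sigma)\le\frac{256k^3}{\delta^2}\,\mathrm{OPT}$$
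*with probability at least $1-\delta$. Moreover, $E[\mathrm{cost}_1(\sigma)]\le8k\,\mathrm{OPT}_1$.*

*Proof.* If $\mathrm{OPT}=0$, all $n_{ij}$ vanish and so does the cost. Assume $\mathrm{OPT}>0$. Let $Z_i$ be the matrix with rows $z_x$ for $x\in X_i^*$, and let $V_i=\sum_{x\in X_i^*}\|z_x\|^2$. For $\mu_i\ne\mu_j$, let $e$ be the unit vector along $\mu_j-\mu_i$ and put
$$Y_{ij}=\frac{\|Z_ig\|}{|\langle g,e\rangle|}.$$
Each point reaching $j$ contributes at least $\langle g,\mu_j-\mu_i\rangle^2/4$ to $\|Z_ig\|^2$. Therefore $n_{ij}\|\mu_i-\mu_j\|^2\le4Y_{ij}^2$.

Write $g=\xi e+g'$, where $\xi\sim N(0,1)$ is independent of $g'\perp e$. Put $A=\|Z_ie\|$ and $B=(E\|Z_ig'\|^2)^{1/2}$, so that $A^2+B^2=V_i$. We have $Y_{ij}\le A+\|Z_ig'\|/|\xi|$ and $\Pr[|\xi|<y]\le y$. Hence $(t-A)\Pr[Y_{ij}>t]\le B$ for all $t>0$, which gives
$$\Pr[Y_{ij}>t]\le\frac{A+B}{t}\le\frac{\sqrt{2V_i}}{t}.$$
By Cauchy–Schwarz, $\sum_{i\ne j}\sqrt{2V_i}\le(k-1)\sqrt{2k\,\mathrm{OPT}}$. So Lemma 2 shows that, with probability at least $1-\delta$,
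$$\Big(\sum Y_{ij}^2\Big)^{1/2}\le\frac{2(k-1)\sqrt{2k\,\mathrm{OPT}}}{\delta}.$$
By Lemma 3, the sum in (2) is at most $32\sum Y_{ij}^2$. Thus
$$\sqrt{\mathrm{cost}(\sigma)/\mathrm{OPT}}\le1+\frac{16(k-1)\sqrt k}{\delta}\le\frac{16k^{3/2}}\delta.$$

For the second claim, let $\iota$ be an optimal $k$-median assignment and let $\mu_i$ be its medians. Lemma 3 still holds, since it used no property of centroids. Put $D=\|\mu_i-\mu_j\|>0$ and let $o$ be the midpoint of $\mu_i$ and $\mu_j$. If $x\in X_i^*$ reaches $j$, the hyperplane through $o$ normal to $g$ weakly separates $x$ from $\mu_i$. When $\|z_x\|<D/2$, this has probability
$$\frac{\angle\mu_iox}{\pi}\le\frac{\arcsin(2\|z_x\|/D)}{\pi}\le\frac{\|z_x\|}{D}.$$
In all cases the probability is therefore at most $2\|z_x\|/D$. The triangle inequality and Lemma 3 with $p=1$ give $E[\mathrm{cost}_1(\sigma)]\le(1+8(k-1))\,\mathrm{OPT}_1$. ∎

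The analysis needs equal sizes only to ensure that block $i$ and $X_i^*$ have the same size. So for general bounds $l\le|X_j|\le u$, the cheapest feasible cut of the sorted list into $k$ intervals has the same $k$-means guarantee. Dynamic programming finds this cut in polynomial time.

## IV. Lower Bounds

In this section, we show that neither the analysis nor the choice of centers can be improved by more than a constant factor.

The *needle* $N(\mu,w)$ consists of the points $\mu\pm w$ and $s-2$ copies of $\mu$. A dataset of $k$ needles with $\|w\|\le\varepsilon$ has $\mathrm{OPT}\le2k\varepsilon^2$ and $\mathrm{OPT}_1\le2k\varepsilon$. On the other hand, a cluster containing $x$ and $y$ has $k$-means cost at least $\|x-y\|^2/2$ and $k$-median cost at least $\|x-y\|$.

Two needles *overlap* along a direction if the intervals spanned by their projections share an interior point. They then cannot both be blocks of a list sorted along that direction.

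### 1) Effect of $k$ and $\delta$

**Theorem 2.** *For every $\delta\le1/20$, there is a dataset in $\mathbb R^{k+1}$ on which Algorithm 1 has ratio at least $k^3/(1152\delta^2)$ with probability at least $\delta$.*

*Proof.* Let $e_0,\dots,e_k$ be the standard basis, and let $g_0,\dots,g_k$ be the coordinates of $g$. Put $M=\binom k2$ and $\varepsilon=6\delta/M\le0.3$. Take the needles $N(e_i,\varepsilon e_0)$ for $i\in[k]$.

Each of the $M$ events $|g_i-g_j|<\varepsilon$ has probability at least $\varepsilon/2$. Any two of them hold together with probability at most $\varepsilon^2$, because the second involves a coordinate absent from the first. By Bonferroni's inequality, at least one holds with probability at least $M\varepsilon(1-M\varepsilon)/2\ge2\delta$. Independently, $|g_0|\ge1/2$ with probability more than $1/2$.

When both happen, two needles overlap along $g$. Some block then meets two needles and costs at least $1$. As $M\ge k^2/4$, the ratio is at least $1/(2k\varepsilon^2)\ge k^3/(1152\delta^2)$. ∎

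### 2) Effect of the distribution of the centers

Call $C$ *oblivious* if it is drawn from a distribution on $k$-tuples of distinct points that depends only on $k$, $s$ and $d$. Let $d\ge2$. By Fubini's theorem, there is a plane through the origin on which the projections of the centers are almost surely distinct. For data in that plane, (1) depends only on these projections. We may therefore assume $d=2$.

The idea is to rotate a slightly bent row of needles. During a full turn, every pair of centers exchanges two needles twice, and each exchange mixes the two needles.

Fix generic $h_1,\dots,h_k$, so that the slopes $\lambda_{ij}=(h_j-h_i)/(j-i)$ for $i<j$ are all distinct. Put $u_\theta=(\cos\theta,\sin\theta)$ and $v_\theta=(-\sin\theta,\cos\theta)$. Let $X(\theta)$ consist of the needles
$$N(iu_\theta+\eta h_iv_\theta,\ \varepsilon v_\theta),\qquad i\in[k].$$
Points of needles $i$ and $j$ are at distance at least $|i-j|$.

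For a fixed $C$, call $\theta_0$ *critical* if two centers have the same projection on $u_{\theta_0}$. There are finitely many critical angles. When the centers are sorted by this projection, each *class* of equal projections occupies an interval $J$ of ranks.

If $\theta=\theta_0$ and $\eta=\varepsilon=0$, the rearrangement inequality shows that every maximizer of (1) gives each class exactly the needles indexed by its interval $J$. There are finitely many assignments, so this remains true whenever $|\theta-\theta_0|,\eta,\varepsilon<\rho$, for $\rho$ small enough. Call $C$ *$\rho$-regular* if this holds at every critical angle, and distinct critical angles are more than $2\rho$ apart. Every $C$ is $\rho$-regular for all small $\rho$. Hence the probability of being $\rho$-regular tends to $1$ as $\rho\to0$.

**Lemma 4.** *Let $\rho,\alpha\in(0,1/2]$. There are $\eta,\varepsilon_0>0$ such that, for every $0<\varepsilon<\varepsilon_0$ and every $\rho$-regular $C$, there are pairwise disjoint intervals of angles, called windows, with the following properties.*

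- *Each line containing exactly $r\ge2$ centers contributes $2(r-m)$ windows of order $m$, for $m=1,\dots,r-1$.*
- *A window of order $m$ has length at least $4(1-\alpha)\varepsilon/m$.*
- *For $\theta$ in a window of order $m$, MCF on $X(\theta)$ has $\mathrm{cost}\ge m^2$ and $\mathrm{cost}_1\ge2m$.*

*Proof.* Let $\kappa=\min(\rho,\alpha)$, and choose $0<\eta<\rho$ with $\eta|\lambda_{ij}|<\kappa$ for all $i<j$. Choose $\varepsilon_0\le\rho$ so that, for $\varepsilon<\varepsilon_0$, the intervals
$$T_{ij}=\Big\{y:\ |y+\eta\lambda_{ij}|<\frac{2\varepsilon}{j-i}\Big\}$$
have disjoint closures inside $(-\kappa,\kappa)$. These choices do not depend on $C$.

A line with $r$ centers gives two opposite critical angles. At each such $\theta_0$, its centers form a class with an interval $J$ of $r$ ranks. Write $\theta=\theta_0+\varphi$ and $y=\tan\varphi$, with $|\varphi|<\rho$. By regularity and Fact 2, the points of the needles in $J$ are sorted along $v_{\theta_0}$ and cut into blocks.

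After division by $\cos\varphi$, the projection of needle $i$ spans the interval with midpoint $iy+\eta h_i$ and radius $\varepsilon$. The midpoints for $i<j$ differ by $(j-i)(y+\eta\lambda_{ij})$. So if $i<j$ lie in $J$ and $y\in T_{ij}$, then needles $i$ and $j$ overlap, while all other pairs of intervals are disjoint. These two needles therefore fill two consecutive blocks, and each block meets both needles. This gives the cost bounds with $m=j-i$.

We take $\theta_0+\arctan T_{ij}$ as the window. The length bound follows from $d\varphi/dy=1/(1+y^2)\ge1-\alpha$. The interval $J$ contains $r-m$ pairs at distance $m$. Windows at the same critical angle belong to different pairs $(i,j)$, so they are disjoint. Windows at different critical angles are disjoint by regularity. ∎

We also use Beck's theorem [3]: there is an absolute constant $\beta\in(0,1)$ such that any $k\ge2$ distinct points in the plane either determine at least $\beta k^2$ lines, or determine a line containing at least $\beta k$ of them.

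**Theorem 3.** *Let $d\ge2$. The following hold for every distribution of oblivious centers.*

*(a) There is $\delta_0>0$, depending on the distribution, such that for every $\delta<\delta_0$ some planar dataset has ratio $\Omega(k^3/\delta^2)$ with probability at least $\delta$. The implied constant is absolute.*

*(b) The supremum of $E[\mathrm{cost}_1]/\mathrm{OPT}_1$ over planar datasets is at least $1+2(k-1)/\pi$.*

*(c) For every $\delta\le1/8$, some planar dataset has ratio at least $k/(288\delta^2)$ with probability at least $\delta$.*

*Proof.* In each part we use a random dataset independent of $C$. Averaging then yields a fixed one. In (a) and (b), the dataset is $X(\theta)$ with $\theta$ uniform on $[0,2\pi)$.

(a) One of Beck's alternatives has probability at least $1/2$. Choose $\rho$ so that, with probability at least $1/4$, this alternative holds and $C$ is $\rho$-regular. Apply Lemma 4 with $\alpha=1/2$.

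For the first alternative, put $D=1$. The windows of order $1$ have total length at least $4\beta k^2\varepsilon$.

For the second, put $D=\beta k/2$ and take a line with $r\ge\max(2,\beta k)$ centers. It contributes $\lfloor r/2\rfloor(\lfloor r/2\rfloor+1)\ge r^2/5$ windows of order at least $r/2\ge D$. Each has length at least $2\varepsilon/r$, so their total length is at least $2\beta k\varepsilon/5$.

In both cases, the cost is at least $D^2$ on a set of angles of measure at least $\beta^2k^2\varepsilon/(5D)$. Hence, with probability at least $\delta:=\beta^2k^2\varepsilon/(40\pi D)$, the ratio is at least
$$\frac{D^2}{2k\varepsilon^2}=\frac{\beta^4}{3200\pi^2}\cdot\frac{k^3}{\delta^2}.$$
As $\varepsilon$ ranges over $(0,\varepsilon_0)$, $\delta$ ranges over an interval $(0,\delta_0)$.

(b) Choose $\rho$ so that $C$ is $\rho$-regular with probability at least $1-\alpha$, and take $\varepsilon<\min(\varepsilon_0,\alpha/k)$. Every pair of centers lies on exactly one line, so there are $\sum_{\text{lines}}r(r-1)=k(k-1)$ windows. In a window of order $m$, we have $\mathrm{cost}_1-\mathrm{OPT}_1\ge2m(1-\alpha)$. Each window thus contributes at least $8(1-\alpha)^2\varepsilon$ to the integral of this nonnegative difference over $\theta$. Consequently
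$$E\Big[\frac{\mathrm{cost}_1}{\mathrm{OPT}_1}\Big]-1\ge\frac{(1-\alpha)\,k(k-1)\cdot8(1-\alpha)^2\varepsilon}{2\pi\cdot2k\varepsilon}=(1-\alpha)^3\,\frac{2(k-1)}\pi.$$
Let $\alpha\to0$.

(c) Put $q=\lfloor k/2\rfloor$ and $\varepsilon=4\delta/q\le1/2$. Choose a unit vector $u$ on which the centers almost surely have distinct projections. For each $a\in[q]$, draw an independent uniform unit vector $w_a$, and take the two needles $N(aLu\pm w_a/2,\ \varepsilon w_a^\perp)$. If $k$ is odd, add $s$ copies of $(q+1)Lu$.

For each $C$ and all large $L$, whatever the vectors $w_a$ are, every maximizer of (1) sends the $a$-th pair of needles to the centers of ranks $2a-1$ and $2a$ along $u$. Fix $L$ so that this holds with probability at least $1/2$, and condition on such a $C$.

The $a$-th pair overlaps along the difference of its two centers with probability $\frac2\pi\arctan(2\varepsilon)\ge\varepsilon$, independently for different $a$. By Fact 2, an overlap mixes both clusters and costs at least $1$. So with probability at least $(1-e^{-4\delta})/2\ge\delta$, the ratio is at least $q^2/(32k\delta^2)$. Finally, $q\ge k/3$. ∎

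### 3) Effect of information

The standard informed choice of centers has no guarantee at all.

**Theorem 4.** *For $k=3$ and every $R$, there are six points in the plane on which MCF with $k$-means++ centers has ratio above $R$ with probability $1$. The same holds for the centers of any finite-ratio approximation to unconstrained $k$-means. Further rounds of recentering and MCF do not change the clustering.*

*Proof.* Take four copies of the origin and the points $x_\pm=(1,\pm\varepsilon)$. There are only three locations, so every method in the statement selects $C=(0,x_+,x_-)$. The origin contributes nothing to (1), and each of $x_\pm$ has strictly its largest inner product with itself. The output is therefore $\{0,0\},\{0,x_+\},\{0,x_-\}$, of cost $1+\varepsilon^2$.

Pairing $x_+$ with $x_-$ shows that $\mathrm{OPT}\le2\varepsilon^2$, so the ratio is unbounded as $\varepsilon\to0$. The centroids of the output are $C/2$. By Fact 1, every later round repeats it. ∎

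## V. Extension to Perturbed Centers

We now show that noise repairs any choice of centers. The proof bounds the margin by which the best matching of optimal centroids to centers beats the others, in the spirit of the winner gaps of Beier and Vöcking [4]. The next lemma uses the rotation argument of Kane [10]. It also uses the Davenport–Schinzel bound [17]: if any two of $q$ continuous functions on an interval agree in at most two points, then their upper envelope has at most $2q-1$ pieces.

**Lemma 5.** *Let $f_1,\dots,f_q$, with $q\le k$, be affine functions with distinct gradients $a_1,\dots,a_q$. Let $g\sim N(0,I_d)$, let $i$ maximize $f_i(g)$, and put*
$$\gamma=\min_{h\ne i}\frac{f_i(g)-f_h(g)}{\|a_i-a_h\|},$$
*with $\gamma=\infty$ if $q=1$. Then $\Pr[\gamma<t]\le23kt$ for all $t>0$.*

*Proof.* We may assume $kt\le1$. Let $g'$ be an independent copy of $g$ and put $g(\varphi)=g\cos\varphi+g'\sin\varphi$. Almost surely, any two of the functions $f_h(g(\varphi))$ agree at most twice on $[0,2\pi)$. So the maximizer changes at most $2k$ times there. The process $g(\varphi)$ is stationary. Hence, for $\omega=\arcsin t$, the maximizers at $0$ and $\omega$ differ with probability at most $2k\omega/(2\pi)\le kt/2$.

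Call $g$ *typical* if $|\langle e,g\rangle|\le1/t$ for every unit vector $e$ along a difference of two gradients. By Chebyshev's inequality, this fails with probability at most $\binom k2t^2\le kt/2$.

Suppose $g$ is typical and $\gamma<t$. Let $h$ attain $\gamma$, and let $e$ be the unit vector along $a_h-a_i$. Since $1-\cos\omega\le t^2$,
$$\frac{f_h(g(\omega))-f_i(g(\omega))}{\|a_h-a_i\|}=-\gamma-(1-\cos\omega)\langle e,g\rangle+t\langle e,g'\rangle>t\big(\langle e,g'\rangle-2\big).$$
So the two maximizers differ with conditional probability at least $\Pr[N(0,1)>2]>1/44$. It follows that $\Pr[\gamma<t]\le22kt+kt/2$. ∎

**Theorem 5.** *Let $b_1,\dots,b_k$ be any centers, possibly depending on $X$, with diameter at most $\Delta$. Let $c_j=b_j+\tau g_j$, where $\tau>0$ and the $g_j$ are independent standard Gaussian vectors. With probability at least $1-\delta$, MCF satisfies*
$$\mathrm{cost}(\sigma)\le\bigg(1+\frac{92k^{5/2}}{\delta}\Big(\frac\Delta\tau+4\sqrt{\ln(3k/\delta)}\Big)\bigg)^2\mathrm{OPT}.$$

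*Proof.* By Fact 1, we may assume $\tau=1$. For a permutation $\psi$ of $[k]$, let $F(\psi)=\sum_i\langle\mu_i,c_{\psi(i)}\rangle$.

Fix $j$ and condition on the other centers. For each distinct centroid $\mu$, maximize $F$ over the permutations that send a cluster with centroid $\mu$ to $j$. This maximum is an affine function of $g_j$ with gradient $\mu$. Let $\gamma_j$ be the margin of these functions as in Lemma 5, so that $\Pr[1/\gamma_j>t]\le23k/t$. By Lemma 2, with probability at least $1-\delta/2$,
$$\Gamma:=\sum_j\gamma_j^{-2}\le(92k^2/\delta)^2. \tag{3}$$

Label the optimal clusters so that the identity maximizes $F$. The definition of the margins gives, for every $\psi$ and $i$,
$$\|\mu_i-\mu_{\psi(i)}\|\le\frac{F(\mathrm{id})-F(\psi)}{\gamma_{\psi(i)}}.$$

Take a cycle of $\sigma$ and extend its permutation $\psi$ by the identity. Reassigning every $x_i$ to $c_i$ preserves balance, so it cannot increase (1). Therefore
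$$F(\mathrm{id})-F(\psi)\le\sum_{i\in I}\langle z_{x_i},c_{\psi(i)}-c_i\rangle\le\sum_{i\in I}W_{x_i},$$
where $W_x=\Delta\|z_x\|+2\max_j|\langle z_x,g_j\rangle|$. Applying Cauchy–Schwarz and summing over the cycles, we obtain
$$\sum_x\|\mu_{\iota(x)}-\mu_{\sigma(x)}\|^2\le k\,\Gamma\sum_xW_x^2. \tag{4}$$

If $\mathrm{OPT}=0$, we are done. Otherwise put $H=\sum_x\max_j\langle z_x,g_j\rangle^2/\mathrm{OPT}$. This is a convex combination of maxima of $k$ squared standard Gaussians. Jensen's inequality gives $Ee^{H/4}\le\sqrt2\,k$, so $H\le4\ln(3k/\delta)$ with probability at least $1-\delta/2$. In that case,
$$\Big(\sum_xW_x^2\Big)^{1/2}\le\Big(\Delta+4\sqrt{\ln(3k/\delta)}\Big)\sqrt{\mathrm{OPT}}.$$
Together with (2), (3) and (4), this proves the theorem. ∎

In particular, independent Gaussian centers have ratio $O(k^5\delta^{-2}\log(k/\delta))$. So do $k$-means++ centers after a perturbation with $\tau\ge\Delta$.

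## VI. Discussion

When the clusters have equal size, the flow does enough of the work that the centers need no information about the data. The resulting ratio is large, but it is independent of the size, dimension and spread of the dataset. Later rounds of recentering and MCF never increase the cost. Theorems 1 and 5 therefore also give worst-case guarantees for the balanced Lloyd method, which has none under $k$-means++ initialization.

Two questions remain open. First, Theorem 3(a) establishes optimality among guarantees that hold for all $\delta$ at once. If the distribution may be tuned to a single $\delta$, such as $1/10$, we only know that the best ratio lies between $\Omega(k)$ and $O(k^3)$. Second, for independent Gaussian centers we leave the exponent of $k$ between $3$ and $5$.
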